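# The Price of Forgetting: A Conservation Law and Tight Lower Bounds for SGD on Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent appears to forget its early training examples, and the randomness of later batches has been offered as the reason. Jagielski et al. proved this for mean estimation on fresh Gaussian samples. We determine how far that explanation extends.

For mean estimation in dimension $d$ with learning rate $\eta$ and a Gaussian canary, we prove a conservation law that ties the leakage removed by hiding the batches to the leakage about the last batch. It follows that if i.i.d. batches have entropy $H$ below $\Lambda=d\log\frac1{1-2\eta}$, hiding them leaves at least a fraction $(1-2\eta)^2(1-H/\Lambda)$ of the canary's mutual information with the model. This holds for every such data distribution, every training length, and every positive level of isotropic Gaussian noise.

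Large random datasets attain the bound asymptotically, in long runs with small learning rate and low noise. With Gaussian initialization, single-example batches and no other noise, generic datasets start to cause forgetting at size $e^\Lambda$, up to an additive $(2\eta)^{-3}$. Weaker forms of the lower bound hold for other quadratic losses, and for one pass over randomly perturbed smooth strongly convex losses.

## 1 Introduction

A model can reveal which examples it was trained on, but not all examples are equally exposed. Jagielski et al. [1] found that attacks on image, speech and language models weaken as the target example recedes into the past. They suggested that early examples gain privacy at a cost to late ones, and that the mechanism is nondeterminism in training.

Two theorems on mean estimation support this account. An adversary who knows every later example can detect an injected one forever. If the later examples are hidden draws from $\mathcal N(\mu,\Sigma)$, then $k$ steps after injecting $v$ or $-v$, the two models have order-$\alpha$ Rényi divergence at most $\frac{2\alpha}{k}v^\top\Sigma^{-1}v$.

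Ordinary training lies between these cases. The batches are hidden, but they come from a finite dataset or a discrete population. Since the model averages many of them, the central limit theorem suggests that the Gaussian theorem should remain roughly correct.

We show that in high dimension the deterministic theorem is the better guide. Each step of mean estimation shrinks volume in parameter space by a factor $e^{-\Lambda}$, where $\Lambda\approx2\eta d$ for small $\eta$. To hide a canary, each batch must refill that volume, and a batch that does so is itself visible in the model. Theorem 1 states this as an identity and a pair of inequalities. A batch cannot leak more than its entropy, so we obtain a lower bound for every distribution with entropy below $\Lambda$, together with a membership inference attack (Theorem 2). These results allow noise in the released weights, so they do not depend on exact arithmetic.

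We then show that the bound is tight in two senses. For superpolynomially large random datasets, small learning rates and long runs, we find the limiting leakage at every noise level (Theorem 3). For fixed $d$ and $\eta$, with Gaussian initialization and batch size one, we locate the dataset size at which forgetting begins for generic data (Theorem 4). That size is exponential in $\eta d$. We finish with two extensions beyond mean estimation.

## 2 Background and Related Work

### 2.1 Privacy from Hidden Randomness

Amplification by iteration and its successors [2, 3, 4] derive privacy for the last iterate from added noise. Matching lower bounds and hidden-state audits [3, 5] are free to choose the data or the loss adversarially. The analysis of linear losses in [6] reveals the other examples' batches to the adversary. These results leave open how much the other examples help when they are benign. Our lower bound holds for every dataset of a given size, including the most favorable one.

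Hyland and Tople [7] measure the privacy of SGD's own randomness empirically, and Leemann et al. [8] analyze it through a Gaussian approximation. The closest result to ours is the Gaussian theorem of [1]. We know of no earlier bound on the benefit of hiding the batches that is uniform over data distributions, training lengths and noise levels. We take the use of Gaussian canaries from Andrew et al. [9].

### 2.2 Related Work on Self-Similar Measures

SGD on finite data is an iterated function system. Camuto et al. [10] bound the dimension of its stationary law by a ratio of entropy to contraction, and apply this to generalization.

The scaling computation behind Theorem 1 is a finite-time, finite-noise counterpart of the dimension formula of Feng and Hu [11]. Estimation error and Fisher information for smoothed self-similar measures appear in [12, 13]. The correlation decoder in the proof of Theorem 3 comes from sparse superposition codes [14], and the proof of Theorem 4 uses the energy method for random projections [15].

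## 3 Retention

### 3.1 The Training Process

As in [1], we run SGD on the loss $\|\theta-x\|^2$ with learning rate $0<\eta<1/2$. Logarithms are natural. Put
$$\lambda=1-2\eta,\qquad \Lambda=d\log(1/\lambda).$$
If $\xi_i\in\mathbb R^d$ is the mean of batch $i$, the update is $\theta_i=\lambda\theta_{i-1}+(1-\lambda)\xi_i$, for $i=1,\dots,T$. Unless stated otherwise, the $\xi_i$ are i.i.d. with finite variance.

The adversary knows the law of the batches but not their values. This covers an adversary who knows the dataset but not the sampled indices. It also covers one who knows only the population from which fresh examples are drawn.

A multiple of a canary $V\sim\mathcal N(0,I)$ is added to the weights $k$ steps before release. We allow hidden isotropic Gaussian noise in the initialization, the updates and the released weights. Up to a known shift, the released model is
$$Y=S_T+\varepsilon V+\sigma Z,\qquad S_T=(1-\lambda)\sum_{j=0}^{T-1}\lambda^j\xi_{T-j}.\tag{1}$$
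Here $Z\sim\mathcal N(0,I)$ collects all the noise, the three terms are independent, and $\varepsilon$ is proportional to $\lambda^k$. We assume $T\ge1$ and $\varepsilon,\sigma>0$, and put $\tau^2=\sigma^2+\varepsilon^2$. We write $P_v$ for the law of $Y$ given $V=v$.

The *injection experiment* is the experiment of [1] with a hidden initialization $\mathcal N(0,\sigma_0^2I)$, $\sigma_0>0$. We take one step on the canary and then $k$ ordinary steps, with no other noise. This is (1) with
$$T=k,\qquad \varepsilon=2\eta\lambda^k,\qquad\sigma=\lambda^{k+1}\sigma_0.$$
Randomizing the initialization only adds independent noise, so the upper bound of [1] still applies to Gaussian data.

### 3.2 Measuring Retention

In membership inference, the adversary must distinguish $(V,Y)$ from $(V',Y)$, where $V'$ is an independent canary. The KL divergence of this problem is $K=I(V;Y)$. An adversary who is told every batch instead has
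$$K^*=I(V;Y\mid\xi_1,\dots,\xi_T)=d\log(\tau/\sigma).$$

**Definition 3.1.** The *retention* of a training run is $R=K/K^*\in[0,1]$.

Thus $1-R$ is the share of the leakage removed by nondeterminism in the data. It excludes the protection that the Gaussian noise would give on its own. In the injection experiment, $K^*$ does not depend on $k$, so the canary's information is forgotten exactly when $R\to0$.

## 4 Understanding the Limits of Forgetting

We first relate retention to the leakage of the last batch. We then deduce the lower bound, show that it is tight, and consider other losses. Proofs are in Appendix A.

### 4.1 The Last Batch Pays for Forgetting

**Theorem 1.** *Consider (1) with any batch distribution of finite variance. If $\tau=\sigma/\lambda$, then*
$$K^*-K=I(\xi_T;Y\mid V)-I(\xi_1;Y).$$
*For all $\varepsilon,\sigma>0$,*
$$\lambda^2\left(1-\frac{I(\xi_T;Y\mid V)}{\Lambda}\right)\le R\le\frac1\lambda\left(1-\frac{I(\xi_T;Y)-I(\xi_1;Y\mid V)}{\Lambda}\right).$$

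At one canary strength, the information forgotten is exactly the gap in leakage between the last batch and the first. The inequalities carry the same message to other strengths. For a small learning rate, a faint canary and a first batch that no longer leaks, they give
$$R+\frac{I(\xi_T;Y)}{\Lambda}\approx1 .$$
The tradeoff between early and late examples suggested in [1] is therefore forced in this model. No data distribution can make $R$ small without leaking nearly $\Lambda$ nats about the last batch to someone who knows the canary.

### 4.2 Low-Entropy Sampling Does Not Cause Forgetting

Let $H$ be the Shannon entropy of $\xi_1$. For batches of size $b$ from $n$ examples, $H\le b\log n$.

**Theorem 2.** *Suppose $H<\Lambda$, and let $\kappa=\lambda^2(1-H/\Lambda)$. For all $T$, $\varepsilon$ and $\sigma$:*

*(a) $R\ge\kappa$.*

*(b) For every Rényi order $\alpha\ge1$,*
$$\mathbb E_V D_\alpha(P_V\|P_{-V})\ge\frac{\kappa d}{2}\log\left(1+\frac{4\varepsilon^2}{\sigma^2}\right).$$

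*(c) For every $\gamma\in(0,\kappa)$, there is a membership inference attack with*
$$\mathrm{FPR}\le p,\qquad \mathrm{TPR}\ge\kappa-\gamma-(2d)^{-1/2}-p,\qquad\text{where } p=\exp\left(-\frac{\gamma d\varepsilon^2}{8\tau^2}\right).$$

*If the batches are only a stationary sequence, the theorem holds with $2H$ in place of $H$.*

The stationary case includes shuffling a dataset once and then making any number of passes over it.

In the injection experiment, none of these bounds depends on $k$. So for every distribution with $H<\Lambda$, the $O(1/k)$ bound of [1] cannot be replaced by any bound that tends to zero. Part (c) says that the retained information can be used. Whenever $d\to\infty$ and $K^*\to\infty$, some attack has vanishing FPR and TPR at least $\kappa-o(1)$.

For example, take $d=10^7$, $\eta=0.01$, and i.i.d. batches of 256 from any $10^9$ examples. Then $R>0.93$, however old the canary is and whatever the noise level.

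### 4.3 Random Datasets Attain the Bound

Draw $x_1,\dots,x_n$ independently from $\mathcal N(0,I)$ and reveal them to the adversary. Each batch consists of $b$ hidden, independent, uniform indices. The retention is now a function of the dataset.

Let $s^2=\eta/(b(1-\eta))$, the stationary variance of a coordinate of SGD on fresh Gaussian data. Write $\langle f\rangle$ for the average of $f(t)$ over $[\sigma,\tau]$ with respect to $dt/t$.

**Theorem 3.** *Consider a sequence of parameters with*
$$\eta\to0,\qquad\frac{\log n}{\log d}\to\infty,\qquad\frac{b\log n}{\Lambda}\to\rho\in(0,\infty).$$
*Suppose the runs are long, in the sense that $\eta T\to\infty$ and $\lambda^Ts/\sigma\to0$. Then*
$$\mathbb E\left|R-\left\langle\max\left\{1-\rho,\ \frac{t^2}{t^2+s^2}\right\}\right\rangle\right|\to0 .$$

If $\rho<1$ and $\tau/s\to0$, then $R\to1-\rho$. So Theorem 2(a) has the right constant.

For an old canary ($\varepsilon/\sigma\to0$) and $\rho<1$, the theorem says that hiding the batches has the same effect on $K$ as raising the noise variance from $\sigma^2$ to
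$$\min\left\{\sigma^2+s^2,\ \frac{\sigma^2}{1-\rho}\right\}.$$
The first expression is the prediction of the Gaussian approximation, and it is correct at high noise. At low noise, sampling only multiplies the existing noise variance by a constant. There the Gaussian approximation understates the leakage by an unbounded factor.

### 4.4 Forgetting Begins at an Exponential Dataset Size

The threshold is also sharp without a limit in $d$ or $\eta$.

**Theorem 4.** *Fix $d$, $\eta$ and $\sigma_0$. Run the injection experiment, sampling one example uniformly at each step from a dataset of size $n$.*

*(a) If $n<\lambda^{-d}$, then for every dataset and Lebesgue-almost every $v$, we have $\inf_k\mathrm{TV}(P_v,P_{-v})>0$.*

*(b) If $n>\lambda^{-d}+(2\eta)^{-3}$, then for Lebesgue-almost every dataset, every $v$ and every $\alpha\in[1,\infty)$, we have $D_\alpha(P_v\|P_{-v})\to0$ as $k\to\infty$.*

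This supports the view in [1] that large datasets cause forgetting. In mean estimation, however, the dataset must have more than $e^{2\eta d}$ examples.

### 4.5 The Obstruction Persists for Other Losses

For quadratic losses with a common Hessian $A$, an SGD step is $\theta_i=M\theta_{i-1}+\xi_i$, where $M=I-\eta A$ and $\xi_i$ depends only on the batch. The contraction per step becomes $\Lambda_M=-\log\det M\ge\eta\operatorname{tr}A$.

**Proposition 5.** *Let $0\prec M\prec I$, and let the $\xi_i$ be i.i.d. with finite variance and entropy $H$. Let $\theta_0=\sigma_0Z+U$, where $\sigma_0>0$ and the independent canary $U$ has law $\mathcal N(0,\beta\sigma_0^2(M^{-2}-I))$ for some $\beta\in(0,1]$. Then $I(U;\theta_k)\ge\beta(\Lambda_M-H)$ for all $k\ge1$.*

For general strongly convex losses we have no identity, but training can still be rewound if the losses are slightly perturbed. Let example $i$ act by
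$$\Psi_i(\theta)=\Phi_i(\theta)+(1-\lambda)x_i,$$
where $\Phi_i$ is any fixed injective $\lambda$-Lipschitz map and the $x_i$ are independent $\mathcal N(0,I)$. A sufficiently small gradient step on a smooth strongly convex loss is such a map $\Phi_i$. The vector $x_i$ corresponds to a random linear term in the loss.

**Theorem 6.** *Let $1/2\le\lambda<1$ and $\rho=(\log n)/\Lambda<1$. Suppose $\|\theta_0\|\le B\sqrt d$ and $\|\Phi_i(0)\|\le(1-\lambda)B\sqrt d$ for all $i$. Make one pass over the $n$ examples, with the order and $\theta_0$ independent of the $x_i$. Put*
$$m=\left\lceil\frac{\log\big(40(B+3)/(1-\lambda)^2\big)}{(1-\rho)\log(1/\lambda)}\right\rceil .$$
*Given the maps $\Psi_i$, the step count $k$ and the exact value of $\theta_k$, but not the order, an adversary can output a list of at most $n^m$ points. With probability at least $1-2e^{-d}$, this list contains $\theta_0$ for every $k\le n$.*

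Think of $\theta_0$ as the model just after injection. Take a membership test whose FPR is at most $p$ on every fixed model, such as correlation with a Gaussian canary. Running it on the whole list gives FPR at most $n^mp$ and loses at most $2e^{-d}$ in TPR. These losses do not grow with $k$.

## 5 Conclusion

In mean estimation, forgetting depends on the entropy of a batch and not only on its variance. When that entropy is small compared with the contraction $\Lambda$, and the learning rate is small, hiding the batches removes little of a Gaussian canary's leakage.

**Auditing the last batch.** Theorem 1 bounds the retention of old examples using only the leakage of the newest batch. It would be useful to know whether a similar relation holds empirically in neural networks.

**Efficient attacks.** The attack in Theorem 2 evaluates a posterior mean, and the one in Theorem 6 searches over sequences of examples. We do not claim that either is efficient. Some measured forgetting may reflect the cost of such computations.

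**Limitations.** Our tight results concern mean estimation with a constant learning rate, and Theorems 1–3 average over a Gaussian canary. The adversary sees the weights and knows the law of the batches. Statements that leakage never decays require exact weights. With output noise, $K^*$ itself decays, and we bound only the further decay due to sampling. Theorem 3 needs a superpolynomial dataset, although Theorem 2 does not.

## A Proofs

### A.1 Entropy across Noise Levels

Let $p_t$ be the density of $S_T+tZ$. Write $g_T(t)$, or $g(t)$, for its differential entropy, and $J(t)=\int\|\nabla\log p_t\|^2p_t$ for its Fisher information. We use four standard facts, valid whenever $S_T$ has finite variance:

- $g'(t)=tJ(t)$ (de Bruijn's identity).
- $J$ is nonincreasing, since adding independent noise cannot increase Fisher information.
- $\mathbb E[Z\mid S_T+tZ=y]=-t\nabla\log p_t(y)$ (Tweedie's formula).
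- $J(t)\ge d^2/\operatorname{tr}\operatorname{Cov}(S_T+tZ)$ (the Cramér–Rao bound).

Put $\varphi(t)=t^2J(t)/d$. Since $K=g(\tau)-g(\sigma)$, these facts give
$$R=\langle\varphi\rangle,\qquad \varphi(t)=\tfrac1d\,\mathbb E\big\|\mathbb E[Z\mid S_T+tZ]\big\|^2\in[0,1].\tag{2}$$

**Lemma 7.** *For every $t>0$,*
$$\lambda^2\,\frac{g(t/\lambda)-g(t)}{\Lambda}\le\varphi(t)\le\frac1\lambda\cdot\frac{g(t)-g(\lambda t)}{\Lambda}.$$

*Proof.* Integrating $g'(u)=uJ(u)$ and using that $J$ is nonincreasing, we get
$$g(t/\lambda)-g(t)\le d\,\varphi(t)\frac{1-\lambda^2}{2\lambda^2},\qquad g(t)-g(\lambda t)\ge d\,\varphi(t)\frac{1-\lambda^2}{2}.$$
Now apply $2\lambda\log(1/\lambda)\le1-\lambda^2\le2\log(1/\lambda)$. ∎

### A.2 Proof of Theorem 1

Define the leakage of the last and first batches by
$$L(t)=I(\xi_T;S_T+tZ),\qquad F(t)=I(\xi_1;S_T+tZ).$$
Both are nonnegative, and both are nonincreasing by data processing. With $S_0=0$, we can split $S_T$ at either end:
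$$S_T=(1-\lambda)\xi_T+\lambda S_{T-1}=S'+(1-\lambda)\lambda^{T-1}\xi_1.\tag{3}$$
Here $S'$ is a function of $\xi_2,\dots,\xi_T$ with the same law as $S_{T-1}$.

Multiplying a random vector by $\lambda$ lowers its entropy by $\Lambda$. By independence, the two splittings therefore give
$$L(t)=g_T(t)-g_{T-1}(t/\lambda)+\Lambda,\qquad F(t/\lambda)=g_T(t/\lambda)-g_{T-1}(t/\lambda).$$
Subtracting,
$$g(t/\lambda)-g(t)=\Lambda-L(t)+F(t/\lambda).\tag{4}$$

We have $L(\sigma)=I(\xi_T;Y\mid V)$ and $L(\tau)=I(\xi_T;Y)$, and likewise for $F$. If $\tau=\sigma/\lambda$, then $K^*=\Lambda$, and (4) at $t=\sigma$ is the claimed identity.

In general, substitute (4) at $t$ and at $\lambda t$ into Lemma 7. Using $F\ge0$ and $L(\lambda t)\ge L(t)$, we obtain
$$\lambda^2\left(1-\frac{L(t)}\Lambda\right)\le\varphi(t)\le\frac1\lambda\left(1-\frac{L(t)-F(t)}\Lambda\right).\tag{5}$$
On $[\sigma,\tau]$ we have $L(\tau)\le L(t)\le L(\sigma)$ and $F(t)\le F(\sigma)$. Averaging (5) over this interval completes the proof. ∎

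### A.3 Proof of Theorem 2

We first show that $\varphi(t)\ge\kappa$ for all $t>0$. For i.i.d. batches, this follows from (5) and $L(t)\le H$.

For stationary batches, $S'$ still has the law of $S_{T-1}$. Conditioning on one batch lowers any differential entropy by an amount between $0$ and $H$. So (3) gives
$$g_T(t)\le H+g_{T-1}(t/\lambda)-\Lambda,\qquad g_{T-1}(t/\lambda)\le H+g_T(t/\lambda).$$
Hence $g(t/\lambda)-g(t)\ge\Lambda-2H$, and Lemma 7 gives the bound with $2H$ in place of $H$.

**(a)** This now follows from (2).

**(b)** Monotonicity in $\alpha$ and translation invariance give
$$D_\alpha(P_v\|P_{-v})\ge\mathrm{KL}(P_{2v}\|P_0).$$
The minimum of $\mathbb E_V\mathrm{KL}(P_{2V}\|Q)$ over laws $Q$ is $I(V;S_T+2\varepsilon V+\sigma Z)$. Apply (a) with $2\varepsilon$ in place of $\varepsilon$.

**(c)** Put $r=\varepsilon/\tau$ and $W=(\varepsilon V+\sigma Z)/\tau$. Then $Y=S_T+\tau W$ and
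$$V=rW+\sqrt{1-r^2}\,W',$$
where $W'$ is standard Gaussian and independent of $(W,S_T)$.

Let $e(Y)$ be the unit vector in the direction of $\mathbb E[W\mid Y]$, chosen arbitrarily if this vector is zero. The attack declares a candidate $v$ to be a member when
$$v^\top e(Y)>z:=r\sqrt{\gamma d}/2 .$$
For a non-member the statistic is standard normal, so $\mathrm{FPR}\le e^{-z^2/2}=p$.

For the member the statistic is $rA+\sqrt{1-r^2}\,G$, where $A=W^\top e(Y)$ and $G$ is standard normal. Since $\mathbb E[A\mid Y]=\|\mathbb E[W\mid Y]\|$, Jensen's inequality and (2) give $\mathbb E(A_+)^2\ge\kappa d$. Also $A\le\|W\|$, so
$$\kappa d\le\gamma d+d\Pr[A>\sqrt{\gamma d}]+\mathbb E(\|W\|^2-d)_+ .$$
The last term equals $\frac12\mathbb E\big|\|W\|^2-d\big|\le\frac12\sqrt{2d}$. Therefore
$$\Pr[A>\sqrt{\gamma d}]\ge\kappa-\gamma-(2d)^{-1/2}.$$
On this event the attack succeeds unless $G<-z$, which has probability at most $p$. ∎

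### A.4 Proof of Theorem 3

Let $X$ denote the dataset. The functions $\varphi$, $L$ and $F$ depend on $X$. The hypotheses imply that $n,d\to\infty$ and $b/\eta=O(d)$. Hence $\log(b/\eta)=o(\log n)$ and $ns^2\to\infty$. Put
$$q(t)=\frac{s^2}{s^2+t^2},\qquad\varphi^*(t)=1-\min\{\rho,q(t)\}.$$
We must show that $\mathbb E|\langle\varphi\rangle-\langle\varphi^*\rangle|\to0$.

**Lower bound on $\varphi$.** By (5) and $L\le b\log n$, we have $\varphi(t)\ge1-\rho-o(1)$. Moreover,
$$\operatorname{tr}\operatorname{Cov}(S_T\mid X)\le\frac{s^2}n\sum_i\|x_i\|^2=ds^2(1+o_P(1)).$$
So Cramér–Rao gives $\varphi(t)\ge1-q(t)-o_P(1)$. Together these give $\varphi\ge\varphi^*-o_P(1)$, uniformly in $t$.

**The first batch.** Removing the other batches from $S_T$ can only increase $F$. The Gaussian channel capacity bound then gives, for $t\ge\sigma$,
$$\mathbb EF(t)\le\frac{d(1-\lambda)^2\lambda^{2T-2}}{2b\sigma^2}\le\Lambda\,\frac{s^2\lambda^{2T-2}}{\sigma^2}=o(\Lambda).\tag{6}$$

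**The last batch.** We claim that, uniformly in $t$,
$$\mathbb EL(t)\ge\Lambda\big(\min\{\rho,q(t)\}-o(1)\big).\tag{7}$$
It suffices to prove this along an arbitrary sequence of values of $t$. Since $L\ge0$, we may assume that $q=q(t)$ stays bounded away from zero.

Write $Y_t=S_T+tZ$, and let $i^*$ be the first index in the last batch. The $b$ indices of that batch are independent, and they affect $Y_t$ only through $\xi_T$. By superadditivity of mutual information for independent inputs,
$$\mathbb EL(t)\ge b\,I(i^*;Y_t\mid X).$$
We bound the right side by constructing a short list that contains $i^*$.

Write $S_T=\sum_ia_ix_i$, where the coefficients depend only on the sampled indices, and put $w=(1-\lambda)/b$. Then $a_i\ge0$, $\sum_ia_i\le1$, and $a_{i^*}\ge w$. Expanding $\|a\|^2$ over pairs of draws, the diagonal terms sum to $s^2(1-\lambda^{2T})$. The remaining terms are nonnegative and have total expectation at most $1/n$. Hence $\|a\|^2=s^2(1+o_P(1))$.

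Now condition on the indices but not on $X$. Then $Y_t\sim\mathcal N(0,u^2I)$ with $u^2=\|a\|^2+t^2$. Conditioned also on $Y_t$, the score $x_i^\top Y_t/\|Y_t\|$ is Gaussian, with mean $a_i\|Y_t\|/u^2$ and variance at most one. Define
$$\mu=\frac{w\sqrt d}{\sqrt{s^2+t^2}},\qquad\text{so that}\qquad\frac{\mu^2}2=\frac{d(1-\lambda^2)q}{2b}=(1+o(1))\frac{q\Lambda}b\to\infty .$$

Fix $\gamma\in(0,1/2)$. Let $\mathcal E$ be the event that $w\|Y_t\|/u^2$ lies between $(1-\gamma/2)\mu$ and $(1+\gamma/2)\mu$. It has probability $1-o(1)$. Let $\mathcal L$ be the set of indices with score at least $(1-\gamma)\mu$. This set is a function of $(X,Y_t)$, and it contains $i^*$ with probability $1-o(1)$.

At most $2/(\gamma w)$ indices have $a_i>\gamma w/2$. On $\mathcal E$, every other index has mean score at most $\gamma\mu$. Therefore
$$\mathbb E\big[|\mathcal L|\mathbf 1_{\mathcal E}\big]\le N:=\frac2{\gamma w}+ne^{-(1-2\gamma)^2\mu^2/2}.$$
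By Markov's inequality, $|\mathcal L|\le N\log n$ with probability $1-o(1)$. Fano's inequality for lists, together with $\log(1/w)=o(\log n)$, gives
$$H(i^*\mid X,Y_t)\le\log N+o(\log n)\le\left(\log n-(1-2\gamma)^2\frac{\mu^2}2\right)_++o(\log n).$$
Since $H(i^*\mid X)=\log n$, it follows that
$$\mathbb EL(t)/\Lambda\ge\min\{\rho,(1-2\gamma)^2q\}-o(1).$$
Letting $\gamma\to0$ proves (7).

**Conclusion.** By (5), (6) and (7), $\mathbb E\varphi(t)\le\varphi^*(t)+o(1)$ uniformly in $t\ge\sigma$. So $R-\langle\varphi^*\rangle$ has expectation at most $o(1)$. It is also bounded, and at least $-o_P(1)$. Hence it tends to zero in $L^1$. ∎

### A.5 Proof of Theorem 4

Fix a dataset, and let $\Delta_k(v)=\mathrm{TV}(P_v,P_{-v})$ after $k$ steps. We start with two observations.

First, $\Delta_k$ is even and subadditive in $v$, by translation invariance. It is nonincreasing in $k$, by data processing, and $\Delta_0(v)\le C\|v\|$. So the set of forgotten canaries,
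$$\Gamma=\{v:\Delta_k(v)\to0\},$$
is a closed subgroup of $\mathbb R^d$.

Second, if $v\in\Gamma$, the likelihood ratio $dP_v/dP_{-v}$ tends to 1 in $P_{-v}$-probability. Each of its moments of order above one is bounded by its value at $k=0$, which is finite. By uniform integrability, $D_\alpha(P_v\|P_{-v})\to0$ for all $\alpha\in(1,\infty)$, and hence also for $\alpha=1$.

**(a)** Here $H\le\log n<\Lambda$. By Theorem 2(b), $\mathbb E_V\mathrm{KL}(P_V\|P_{-V})$ is bounded below by a positive constant for all $k$. The integrand is at most $C\|V\|^2$. If $\Gamma=\mathbb R^d$, dominated convergence would give a contradiction. So $\Gamma$ is a proper closed subgroup, and it has Lebesgue measure zero.

**(b)** Let $i_0,i_1,\dots$ be i.i.d. uniform indices, counted backward from the last step. Let $\nu$ be the law of
$$a=(1-\lambda)\sum_{j\ge0}\lambda^je_{i_j}\in\mathbb R^n,$$
where $e_1,\dots,e_n$ is the standard basis. The theorem of Feng and Hu [11, Theorem 2.8], specialized to this self-similar measure, states that for $\nu$-almost every $y$,
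$$\lim_{r\to0}\frac{\log\nu(\mathrm{Ball}(y,r))}{\log r}=\frac{\log n-H(i_0\mid a)}{\log(1/\lambda)}.\tag{8}$$

*Step 1: the limit in (8) exceeds $d$.* The list $\{i:a_i\ge1-\lambda\}$ contains $i_0$. Any other index $i$ on it satisfies
$$y_i:=\sum_{j\ge1}\lambda^j\mathbf 1[i_j=i]\ge1 .$$
Expanding the square gives $y_i^2\le\lambda y_i+c_i$, where
$$c_i=\sum_{j,l\ge1,\ j\ne l}\lambda^{j+l}\mathbf 1[i_j=i_l=i].$$
So each such index has $c_i\ge1-\lambda$. On the other hand, $\mathbb E\sum_ic_i\le1/(n(1-\lambda)^2)$.

With $c=(1-\lambda)^{-3}=(2\eta)^{-3}$, the expected length of the list is thus at most $1+c/n$. By Jensen's inequality,
$$\log n-H(i_0\mid a)\ge\log\frac n{1+c/n}\ge\log(n-c)>\Lambda .$$

Choose $\gamma\in(0,1]$ so that the limit in (8) exceeds $d+2\gamma$, and fix $\delta>0$. By Egorov's theorem, there is a set $E$ with $\nu(E)\ge1-\delta$ such that $\nu(\mathrm{Ball}(y,r))\le Cr^{d+2\gamma}$ for all $y\in E$ and $r>0$. For an independent copy $a'$ of $a$, it follows that
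$$\mathbb E\big[\mathbf 1[a,a'\in E]\,\|a-a'\|^{-d-\gamma}\big]<\infty.\tag{9}$$

*Step 2: the model's density is smooth, uniformly in $k$.* Let the dataset be the columns of a standard Gaussian $d\times n$ matrix $X$. Its law has the same null sets as Lebesgue measure.

Let $a^{(k)}$ be the sum defining $a$, truncated to $j<k$, and put $\sigma_k=\lambda^{k+1}\sigma_0$. Given $X$, the law $P_0$ is that of $Xa^{(k)}+\sigma_kZ$. Let $f_k$ be the density of the part of this law on which $a\in E$. Averaging its Fourier transform over $X$ gives
$$\mathbb E_X|\hat f_k(\omega)|^2=\mathbb E\big[\mathbf 1[a,a'\in E]\,e^{-\|\omega\|^2Q_k^2/2}\big],\qquad Q_k^2=2\sigma_k^2+\|a^{(k)}-a'^{(k)}\|^2 .$$
Since $\|a-a^{(k)}\|\le\lambda^k$, we have $\|a-a'\|\le CQ_k$ with $C$ independent of $k$. By (9),
$$\sup_k\mathbb E_X\int\|\omega\|^\gamma|\hat f_k(\omega)|^2d\omega=C'\sup_k\mathbb E\big[\mathbf 1[a,a'\in E]\,Q_k^{-d-\gamma}\big]<\infty .$$

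*Step 3: smoothness implies forgetting.* Fix $v$. The laws $P_v$ and $P_{-v}$ are translates of $P_0$ that differ by $u_k=4\eta\lambda^kv$. Plancherel's theorem, Step 2 and the inequality $|e^{iz}-1|^2\le4|z|^\gamma$ give
$$\mathbb E_X\|f_k-f_k(\cdot-u_k)\|_2^2=O(\|u_k\|^\gamma)\to0 .$$
By Cauchy–Schwarz, the expected $L^1$ distance on any fixed ball tends to zero. The expected mass outside a large ball is uniformly small, because $\mathbb E\|Xa^{(k)}+\sigma_kZ\|^2\le d(1+\sigma_0^2)$.

The omitted event $a\notin E$ has probability at most $\delta$, so $\limsup_k\mathbb E_X\Delta_k(v)\le\delta$. Since $\delta$ is arbitrary and $\Delta_k$ is monotone in $k$, we have $v\in\Gamma$ almost surely.

Applying this to a countable dense set of $v$ and using that $\Gamma$ is closed, we get $\Gamma=\mathbb R^d$ almost surely. The second observation above gives the Rényi statement. ∎

### A.6 Proof of Proposition 5

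Here let $S_k=\sum_{j<k}M^j\xi_{k-j}$, and let $G(\beta)$ be the differential entropy of $\theta_k=S_k+M^k\theta_0$. Increasing $\beta$ adds Gaussian noise whose covariance is proportional to a fixed positive definite matrix. After a linear change of variables, the first two facts in A.1 show that $G$ is concave. Hence
$$I(U;\theta_k)=G(\beta)-G(0)\ge\beta\,(G(1)-G(0)).$$
Write $h$ for differential entropy. Conditioning on the last batch gives
$$G(0)\le H+h(MS_{k-1}+\sigma_0M^kZ)=H-\Lambda_M+h(S_{k-1}+\sigma_0M^{k-1}Z).$$
Finally, $S_k$ is a copy of $S_{k-1}$ plus an independent term. So the last entropy is at most $h(S_k+\sigma_0M^{k-1}Z)=G(1)$. ∎

### A.7 Proof of Theorem 6

We have $n<\lambda^{-d}\le2^d$ and $\Pr[\|x_i\|>3\sqrt d]\le e^{-2d}$. So with probability at least $1-e^{-d}$, every $\|x_i\|$ is at most $3\sqrt d$. In that case every $\Psi_i$ maps the centered ball $\mathcal B$ of radius $r=(B+3)\sqrt d$ into itself, and all iterates lie in $\mathcal B$.

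Call a sequence of $m$ distinct indices a *word*, and let $\Psi_w$ apply the updates of a word $w$ in order. Say that two words $w,w'$ *collide* if their last indices differ and
$$\|\Psi_w(0)-\Psi_{w'}(0)\|\le2r\lambda^m .$$

Fix two words with different last indices. Let $i$ be the last index of $w$, and condition on all $x_l$ with $l\ne i$. Then $\Psi_w(0)$ equals $(1-\lambda)x_i$ plus a constant. The index $i$ occurs at most once in $w'$, and not in last place, so $\Psi_{w'}(0)$ is $\lambda(1-\lambda)$-Lipschitz in $x_i$.

The values of $x_i$ that cause a collision therefore form a set of diameter at most $4r\lambda^m/(1-\lambda)^2$. A ball of radius $u$ has standard Gaussian measure at most $(u\sqrt{e/d})^d$. So the collision probability is at most
$$\left(\frac{7(B+3)\lambda^m}{(1-\lambda)^2}\right)^d .$$

The true order has at most $n\le2^d$ windows of length $m$, and there are at most $n^m=\lambda^{-\rho dm}$ words. By a union bound and the choice of $m$, the probability that some window collides with some word is at most
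$$\left(\frac{14(B+3)\lambda^{(1-\rho)m}}{(1-\lambda)^2}\right)^d\le e^{-d}.$$

Suppose neither bad event occurs, and let $k\ge m$. The adversary finds any word $w'$ with $\theta_k\in\Psi_{w'}(\mathcal B)$. The true final window $w$ is one such word. Both $\Psi_w(0)$ and $\Psi_{w'}(0)$ are within $r\lambda^m$ of $\theta_k$. Since $w$ and $w'$ do not collide, they have the same last index. The adversary inverts that injective update and obtains $\theta_{k-1}$.

The adversary repeats this until fewer than $m$ steps remain. It then inverts every possible sequence of remaining updates. This produces at most $n^m$ points, one of which is $\theta_0$. ∎
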